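# Minimal Head Hierarchies in DDCL-INCRT under a Moving Attention Signal

Claude

*Autonomous unpublished manuscript*

### (Sharp Drift Threshold and Exact Pruning)

## Abstract

DDCL-INCRT adds a head whenever the uncaptured part of an antisymmetric attention signal exceeds a threshold $\theta$. Its main theorem asserts that the final heads form a unique, minimal, spectrally ordered hierarchy. The minimality proof treats the signal as fixed, although training moves it.

This paper determines how much movement the hierarchy tolerates. Suppose that the limiting signal needs $k$ heads, that its largest value not exceeding $\theta$ is $x<\theta$, and that every head is born while the signal is within $\varepsilon$ of its limit. Minimality is guaranteed up to, and not beyond,

$$
k\varepsilon^2\sim(\theta-x)(3\theta-x)-4\theta^2\ln\frac{2\theta}{\theta+x}\qquad(k\to\infty).
$$

Ordering, coverage and uniqueness hold with explicit errors, under no condition on step sizes or dwell times.

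The restriction on the movement is then removed. An exchange theorem shows that every oversized sufficient architecture can be shrunk by releasing at most two directions and regrowing at most one. The resulting pruning rule keeps the architecture exactly minimal at every step of every training trajectory. With a margin between the growth and pruning thresholds, the number of growth events obeys a dimension-free bound that is optimal within a factor of two.

**Keywords:** incremental architecture; head hierarchy; deflation; antisymmetric matrix; pruning

## 1. Introduction

### 1.1 The problem: heads are born from a signal that is still changing

Cirrincione's DDCL-INCRT [1] combines banks of prototypes with the growth rule of the Incremental Transformer [2]. Theorem 10 of [1] lists five properties of the converged network, under twenty assumptions:

- (I) spectral and temperature ordering;
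- (II) directional coverage;
- (III) monotonicity of the prototype separation force;
- (IV) uniqueness and minimality;
- (V) absence of prototype collapse.

Property (IV) carries the claim that the network finds its own size. Its proof compares reorderings of the eigendirections of one fixed matrix. In the training loop, however, each direction is fixed at birth while the encoder continues to learn. Different heads are therefore computed from different matrices, and none need be an eigendirection of the final one.

Two questions follow. When is the result still minimal among all subspaces? When it is not, can pruning repair it?

### 1.2 The approach: following the residual spectrum

An exact growth step deletes the largest value of the residual spectrum. A step computed from a perturbed signal can also push the other values upward, and a surplus head appears when one of them reaches $\theta$. A scalar potential counts the steps that this requires.

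Pruning is treated by passing to the Hermitian matrix $iA$. There, an oversized architecture always contains a redundant complex direction. Its real and imaginary parts span the plane to be released.

### 1.3 Contributions

**The original growth rule.** Theorem 1 proves ordering, coverage, minimality and uniqueness under drift. Theorem 2 shows that its minimality condition is asymptotically exact, including the constant.

**Exact pruning.** Theorem 3 is the exchange theorem. Theorem 4 deduces minimality along arbitrary trajectories and bounds the number of structural events, also under stochastic updates. Proposition 1 shows that deleting heads, or releasing one direction at a time, is not enough.

**The converged hierarchy.** Theorem 5 obtains all four spectral properties, for a modified loop, from convergence of the signal and a generic threshold.

**Scope.** The improvement concerns the spectral part of (I), together with (II) and (IV). Property (III) fails in general (Proposition 2). The temperature ordering and (V) are neither used nor strengthened. Sufficiency always refers to the residual criterion, not to task accuracy.

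### 1.4 How to read this paper

Section 2 reviews earlier work. Part I treats growth, Part II treats pruning, and Part III combines them.

| Result | Status | Origin |
|---|---|---|
| Growth criterion | Inherited | [1, 2] |
| Fixed-signal optimality, matrix inequalities | Classical | [12] |
| Coverage under inexact steps | Adapted | idea of [5] |
| Ordering and uniqueness under drift | Extended | Theorem 1 |
| Sharp minimality threshold | New | Theorems 1, 2 |
| Exchange, minimality at all times, event bounds | New | Theorems 3, 4 |

## 2. Related Work

### 2.1 Growing architectures

In INCRT [2], which uses a symmetrised residual, minimal means that no single head is redundant. Proposition 1 shows that for the signal of [1] such an architecture can have $d-2$ heads where one suffices. The later Runtime-INCRT [3] uses an effective-rank trigger and places the limiting head count in an interval. Neither proves minimum dimension for a moving signal.

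### 2.2 Inexact deflation

Growth is a form of deflation. For positive semidefinite matrices, gap-free analyses are due to Allen-Zhu and Li [4] and Jambulapati et al. [5]. The coverage bound below follows the interlacing idea of [5]. Liao et al. [6] bound individual eigenvector errors for Hotelling's deflation, a different scheme, with factors exponential in the number of steps.

Errors of order $\varepsilon\sqrt k$ are familiar from locking in Hermitian eigensolvers [7], and the first step of Lemma 4 is a standard quadratic residual estimate [8]. The antisymmetric problem has a second source of error, because a head removes only one direction of an invariant plane. The exact threshold produced by the two sources together appears to be new.

### 2.3 Online subspace maintenance

Karnin and Liberty [9] control the spectral residual of a growing data matrix using more than the optimal number of directions. Woodruff and Zhou [10] bound the total change needed to maintain a low-rank approximation in Frobenius norm. Here the matrix changes arbitrarily, the residual is projected on both sides, and the dimension must be the minimum.

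The proof of Theorem 3 starts from the classical extension argument for semidefinite subspaces of an indefinite form [11]. It adds control of the whole upper spectrum and the return to real subspaces.

# Part I: The Growth Rule

## 3. Setup and Notation

### Table of assumptions

| Assumption | Meaning | Used in |
|---|---|---|
| (S1) | $A_t\to A$, at any rate | Theorems 1, 4(d), 5 |
| (S2) | $\sigma_j(A)\ne\theta$ for all $j$ | Theorems 4(d), 5 |

Assumption (S1) is implicit in [1, Theorem 10], which describes the system at convergence.

### 3.1 Signal, residual and growth

The signal at step $t\geq1$ is a real antisymmetric $d\times d$ matrix $A_t$. In [1] it is $XM_aX^\top$, where $X$ holds the tokens and $M_a$ is the antisymmetric part of the attention weight product. It may depend in any way on earlier architectural decisions.

An antisymmetric matrix $B$ is an orthogonal sum of planar blocks and a zero block. Its *values* $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ are the positive eigenvalues of $iB$, one per plane, followed by zeros. Write

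$$
n_\tau(B)=\#\{j:\sigma_j(B)>\tau\},\qquad |B|_1=\sum_j\sigma_j(B),\qquad \|B\|=\sigma_1(B).
$$

The head directions form an orthonormal basis of a subspace $V$. The seed head of [1] captures no direction and is not counted. The residual and the captured energy are

$$
R_V(B)=P_{V^\perp}BP_{V^\perp},\qquad \mathcal E_B(V)=\tfrac12\bigl(\|B\|_F^2-\|R_V(B)\|_F^2\bigr).
$$

Energy replaces the coverage ratio of [1], which is not scale invariant.

Fix $\theta>0$. The subspace $V$ is *sufficient* for $B$ if $\|R_V(B)\|\le\theta$. A *dominant direction* is a unit vector $u\perp V$ with $\|R_V(B)u\|=\|R_V(B)\|$. Since the eigenvalues of $B$ are imaginary, this is how the dominant eigenvalue and eigenvector of [1] are read. A *growth step* adds a dominant direction to an insufficient $V$. Ties may be broken arbitrarily.

### 3.2 Standard tools

Cauchy interlacing [12, Ch. III] states that a compression $H'$ of a Hermitian matrix $H$ to codimension $m$ satisfies $\lambda_{j+m}(H)\le\lambda_j(H')\le\lambda_j(H)$, with eigenvalues in decreasing order. Thus, if $V\subset V'$ and $\dim V'=\dim V+m$,

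$$
\sigma_{j+m}(R_V(B))\le\sigma_j(R_{V'}(B))\le\sigma_j(R_V(B)).\tag{1}
$$

The inequalities of Weyl and Lidskii [12, Ch. III] give

$$
|\sigma_j(B)-\sigma_j(B')|\le\|B-B'\|,\qquad \sum_j|\sigma_j(B)-\sigma_j(B')|\le|B-B'|_1.\tag{2}
$$

By (1), the linear map $R_V$ increases none of the norms $\|\cdot\|$, $|\cdot|_1$ and $\|\cdot\|_F$.

**Lemma 1 (Fixed signal).** *Adding a dominant direction $u$ gives $\sigma_j(R_{V\oplus\mathbb Ru}(B))=\sigma_{j+1}(R_V(B))$ for all $j$. The least dimension of a sufficient subspace is $n_\theta(B)$. Every $V$ satisfies $\mathcal E_B(V)\le\sum_{j\le\dim V}\sigma_j(B)^2$.*

*Proof.* If $R_V(B)\ne0$, then $u$ and $R_V(B)u$ span an invariant plane carrying the top value. Projecting out $u$ annihilates that block and leaves the others unchanged. Hence $n_\theta(B)$ growth steps from $V=0$ suffice. Both remaining bounds follow from $\sigma_j(R_V(B))\ge\sigma_{j+\dim V}(B)$. ∎

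The *smooth ramp* on $[\tau,\tau+\gamma]$ is the function $\psi$ that is $0$ to the left, is $1$ to the right, and has as derivative the symmetric tent of height $2/\gamma$. Thus $\psi'$ is $4/\gamma^2$-Lipschitz.

**Lemma 2 (Spectral functions).** *Let $X,Y$ be Hermitian, $f$ real and $1$-Lipschitz, and $\psi$ a smooth ramp of width $\gamma$. Then*

$$
\|f(X)-f(Y)\|_F\le\|X-Y\|_F,
$$

$$
\bigl|\operatorname{tr}[\psi(X)-\psi(Y)-\psi'(Y)(X-Y)]\bigr|\le2\gamma^{-2}\|X-Y\|_F^2.
$$

*Proof.* This is the usual argument for Klein's inequality. For orthonormal eigenpairs $(\xi_i,x_i)$ of $X$ and $(\eta_j,y_j)$ of $Y$,

$$
\operatorname{tr}g_1(X)g_2(Y)=\sum_{i,j}g_1(\xi_i)g_2(\eta_j)|x_i^*y_j|^2.
$$

Summing the corresponding scalar inequalities with the weights $|x_i^*y_j|^2$ gives both claims. ∎

## 4. The Hierarchy under Drift

Assume (S1). A *run* starts from $V_0=0$, applies the growth test at every training step, and releases no direction. It produces heads $u_1,\dots,u_K$ at times $t_1\le\dots\le t_K$. Put $V_h=\operatorname{span}(u_1,\dots,u_h)$. The birth values are

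$$
\lambda^{(h)}=\|R_{V_{h-1}}(A_{t_h})\|>\theta.
$$

The run has *drift at most $\varepsilon$* if $\|A_{t_h}-A\|\le\varepsilon$ for all $h$. This is assumed throughout the section. Write $\sigma_j=\sigma_j(A)$, $R_h=R_{V_h}(A)$ and $r_h=\|R_h\|$. By (1), $r_h$ is non-increasing and $r_h\ge\sigma_{h+1}$.

For $x\ge0$ and $\rho>0$ define

$$
G(x,\rho)=\int_x^\infty\frac{2t(\rho-t)_+}{\rho+t}\,dt,\qquad \kappa=(3-4\ln2)^{-1/2}\approx2.097,
$$

and put $G=0$ for $\rho\le0$. For $0\le x<\rho$, integration gives

$$
G(x,\rho)=(\rho-x)(3\rho-x)-4\rho^2\ln\frac{2\rho}{\rho+x}.
$$

Substituting $t=x+(\rho-x)w$ and using $\frac{2w}{1+w}\le\frac{2t}{\rho+t}\le1$ gives

$$
\kappa^{-2}(\rho-x)^2\le G(x,\rho)\le\tfrac12(\rho-x)^2.\tag{3}
$$

### 4.1 Preliminary lemmas

**Lemma 3 (Block form of a birth).** *There is an orthogonal decomposition $V_{h-1}^\perp=\mathbb Ru_h\oplus\mathbb Rv_h\oplus Z_h$, with $\|v_h\|=1$, in which*

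$$
R_{h-1}=\begin{pmatrix}0&-\rho_h&-a^\top\\ \rho_h&0&-b^\top\\ a&b&C_h\end{pmatrix},\qquad
R_h=\begin{pmatrix}0&0&0\\0&0&-b^\top\\0&b&C_h\end{pmatrix}.
$$

*Here $\|a\|,\|b\|\le\varepsilon$, $\ \rho_h>\theta-\varepsilon$, and $r_{h-1}-2\varepsilon\le\rho_h\le r_{h-1}$.*

*Proof.* Let $\tilde R=R_{V_{h-1}}(A_{t_h})$ and $v_h=\tilde Ru_h/\lambda^{(h)}$. The plane of $u_h,v_h$ is invariant under $\tilde R$, and $\|\tilde R-R_{h-1}\|\le\varepsilon$. This bounds $a$ and $b$. It also gives $|\rho_h-\lambda^{(h)}|\le\varepsilon$ and $|r_{h-1}-\lambda^{(h)}|\le\varepsilon$. Finally, $\rho_h$ is an entry of $R_{h-1}$. ∎

Put $z_h=(u_h+iv_h)/\sqrt2$, and extend all blocks by zero to $\mathbb R^d$. The block-diagonal part of $iR_{h-1}$ is

$$
Y_h=\rho_h(z_hz_h^*-\bar z_h\bar z_h^*)+iC_h,
$$

and

$$
\|iR_{h-1}-Y_h\|_F^2\le4\varepsilon^2,\qquad\|R_h-C_h\|_F^2\le2\varepsilon^2.\tag{4}
$$

**Lemma 4 (Displacement of one value).** *Let $x=\sigma_{j+1}(R_{h-1})$ and $x'=\sigma_j(R_h)$. If $x<\rho\le\rho_h$, then*

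$$
x'^2\le\Bigl(x+\frac{\varepsilon^2}{\rho-x}\Bigr)^2+\varepsilon^2.
$$

*Proof.* Put $c=\sigma_j(C_h)$.

*Step 1 (Removing the whole plane).* Suppose that $(c-x)(\rho-x)>\varepsilon^2$. The component of $iR_{h-1}z_h$ in the complexification of $Z_h$ is $i(a+ib)/\sqrt2$, of norm at most $\varepsilon$. Let $y=\alpha z_h+w$, with $w$ in the span of the top $j$ eigenvectors of $iC_h$. Then

$$
y^*(iR_{h-1}-x)y\ge(\rho-x)|\alpha|^2-2\varepsilon|\alpha|\|w\|+(c-x)\|w\|^2.
$$

The right side is positive for $y\ne0$. These vectors form a space of dimension $j+1$, which contradicts $\sigma_{j+1}(R_{h-1})=x$. Hence $c\le x+\varepsilon^2/(\rho-x)$.

*Step 2 (Restoring $v_h$).* Assume $x'>0$. The top $j$ planes of $R_h$ span a $2j$-dimensional subspace of $V_h^\perp$. It contains a unit vector $y$ orthogonal to $v_h$ and to the top $j-1$ planes of $C_h$, since these impose at most $2j-1$ conditions. Then

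$$
x'^2\le\|R_hy\|^2=\|C_hy\|^2+(b^\top y)^2\le c^2+\varepsilon^2.\qquad∎
$$

**Lemma 5 (Accumulated displacement).** *Let $0\le m\le K$ and $0<\rho\le\min(\rho_1,\dots,\rho_m,r_m)$. Then $G(\sigma_{m+1},\rho)\le m\varepsilon^2$.*

*Proof.* Write $G(\cdot)=G(\cdot,\rho)$ and $x_h=\sigma_{m+1-h}(R_h)$. Then $x_0=\sigma_{m+1}$ and $G(x_m)=G(r_m)=0$. It suffices to prove $G(x)-G(x')\le\varepsilon^2$ for consecutive terms $x,x'$.

This is trivial if $x\ge\rho$. Otherwise put $c=\min\{\rho,\,x+\varepsilon^2/(\rho-x)\}$. Since $2t/(\rho+t)$ is increasing,

$$
G(x)-G(c)\le\frac{2c}{\rho+c}(\rho-x)(c-x)\le\frac{2c}{\rho+c}\,\varepsilon^2.
$$

If $c=\rho$, then $G(c)=0$ and the claim follows. If $c<\rho$, Lemma 4 gives $x'^2\le c^2+\varepsilon^2$. Since $(\rho-t)_+/(\rho+t)$ is non-increasing,

$$
G(c)-G(x')\le\frac{\rho-c}{\rho+c}\,\varepsilon^2.
$$

The two coefficients sum to one. ∎

### 4.2 Main theorem

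Let $\Delta_h=\min(\sigma_{h-1}-\sigma_h,\ \sigma_h-\sigma_{h+1})$, with $\sigma_0=\infty$. When $\Delta_h>0$, let $E_h$ be the invariant plane of $A$ with value $\sigma_h$.

**Theorem 1 (Hierarchy under drift).** *Assume (S1) and put $k=n_\theta(A)$. Every run with drift at most $\varepsilon$ has the following properties, for all $1\le h\le K$.*

**(a) Ordering.**
$$
\sigma_h-\varepsilon\le\lambda^{(h)}\le\sigma_h+\varepsilon(\kappa\sqrt{h-1}+3).
$$

**(b) Coverage.**
$$
\mathcal E_A(V_h)\ge\sum_{l\le h}(\sigma_l-2\varepsilon)_+^2.
$$

**(c) Minimality.** *The subspace $V_K$ is sufficient for $A$. It has the minimum dimension $K=k$ whenever*

$$
k\varepsilon^2<G(\sigma_{k+1},\theta-\varepsilon).\tag{5}
$$

*Whether or not (5) holds, every $\tau\ge0$ with $\gamma=\theta-\varepsilon-\tau>0$ satisfies*

$$
K\,(1-12\varepsilon^2/\gamma^2)\le n_\tau(A).\tag{6}
$$

**(d) Uniqueness.** *If $\Delta_h>0$, then $\operatorname{dist}(u_h,E_h)\le9h\varepsilon/\Delta_h$.*

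*Proof.* **(a)** By Lemma 3, $\rho_l\ge r_m-2\varepsilon$ for $l\le m$. If $r_m-2\varepsilon>\sigma_{m+1}$, apply Lemma 5 and (3) with $\rho=r_m-2\varepsilon$. In either case,

$$
\sigma_{m+1}\le r_m\le\sigma_{m+1}+\varepsilon(\kappa\sqrt m+2).\tag{7}
$$

Now use $|\lambda^{(h)}-r_{h-1}|\le\varepsilon$.

**(b)** Birth $l$ adds the energy $\|R_{l-1}u_l\|^2$, and $\|R_{l-1}u_l\|\ge\rho_l\ge\sigma_l-2\varepsilon$.

**(c)** After the last birth $V_K$ passes every test, so it is sufficient for the limit. Lemma 1 gives $K\ge k$. Suppose that (5) holds, so that $\theta>\varepsilon$, and that $K>k$. Then $r_k\ge\lambda^{(k+1)}-\varepsilon>\theta-\varepsilon$. Lemma 5 with $m=k$ and $\rho=\theta-\varepsilon$ contradicts (5).

For (6), let $\psi$ be the smooth ramp on $[\tau,\theta-\varepsilon]$. Apply Lemma 2 to the pairs $(iR_{h-1},Y_h)$ and $(iR_h,iC_h)$. The linear terms vanish, because each is the trace of a block-diagonal matrix times an off-diagonal one. Also $\operatorname{tr}\psi(Y_h)=1+\operatorname{tr}\psi(iC_h)$. By (4),

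$$
\operatorname{tr}\psi(iR_{h-1})-\operatorname{tr}\psi(iR_h)\ge1-12\varepsilon^2/\gamma^2.
$$

Sum over $h$, and use $\operatorname{tr}\psi(iA)\le n_\tau(A)$ and $\psi\ge0$.

**(d)** Assume $9h\varepsilon<\Delta_h$, since otherwise the bound is trivial. Let

$$
f(t)=(\Delta_h-2\varepsilon-|t-\sigma_h|)_+.
$$

This function vanishes for $t\le0$ and at every eigenvalue of $iA$ except $\sigma_h$. For $l<h$ it vanishes at $\pm\rho_l$, because $\rho_l\ge\sigma_{h-1}-2\varepsilon$. Thus $f(Y_l)=f(iC_l)$, and Lemma 2 with (4) gives

$$
\|f(iR_{l-1})-f(iR_l)\|_F\le(2+\sqrt2)\varepsilon\qquad(l<h).
$$

At the last step, $f(Y_h)z_h=f(\rho_h)z_h$ and $\|f(iR_{h-1})-f(Y_h)\|_F\le2\varepsilon$. Telescoping gives

$$
\|f(iA)z_h-f(\rho_h)z_h\|\le(2+\sqrt2)h\varepsilon.
$$

By Lemma 3 and (7),

$$
f(\rho_h)\ge\Delta_h-\varepsilon(4+\kappa\sqrt{h-1})\ge\Delta_h-4h\varepsilon\ge\tfrac59\Delta_h.
$$

The vector $f(iA)z_h$ lies in the complexification of $E_h$. Taking real parts bounds the distance by $\frac95\sqrt2(2+\sqrt2)h\varepsilon/\Delta_h\le9h\varepsilon/\Delta_h$. ∎

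**Remark 1 (What is unique).** At $\varepsilon=0$, Lemma 1 shows that the hierarchy is optimal at every level among all subspaces. With distinct values, head $h$ can be any unit vector of $E_h$, so the plane is the most that can be unique. Part (d) needs only the two gaps adjacent to $\sigma_h$.

## 5. Sharpness of the Drift Threshold

The construction below directs the error of many births into the same small value.

**Theorem 2 (Surplus heads).** *Let $0\le x<\theta$, $\varepsilon>0$ and $k\ge1$. Put*

$$
s=\theta+3\varepsilon,\qquad p=\Bigl\lfloor\frac{k\varepsilon^2}{G(x,s)+8\varepsilon(s-x)}\Bigr\rfloor.
$$

*There is a matrix $A$ with $n_\theta(A)=k$ and $\sigma_{k+1}(A)=x$ that has the following property. However ties are broken, some signal with $\|A_t-A\|\le\varepsilon$, eventually equal to $A$, makes the loop of [1] (one growth test per step) produce $k+p$ heads.*

*Proof.* Let $A$ have $k$ planes of value $s$ and $\max(p,1)$ planes of value $x$. Write $R$ for the current residual of $A$. Its values never exceed $s$.

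*Step 1 (One birth).* Choose orthogonal invariant planes of $R$ with values $s$ and $y<s-2\varepsilon$. Take orthonormal bases with $Re_1=sf_1$ and $Re_2=yf_2$. Let $\omega\in(0,\pi/4)$ solve $(s-y)\sin\omega\cos\omega=\varepsilon$. Put

$$
u=e_1\cos\omega+e_2\sin\omega,\qquad u'=-e_1\sin\omega+e_2\cos\omega,
$$

and define $v,v'$ in the same way from $f_1,f_2$. Then

$$
Ru=(s-\varepsilon\tan\omega)v-\varepsilon v',\qquad Ru'=-\varepsilon v+(y+\varepsilon\tan\omega)v'.
$$

Define an antisymmetric $F$, supported on $V^\perp$, by

$$
Fu=\varepsilon v',\quad Fu'=\varepsilon v,\quad Fv=-\varepsilon u',\quad Fv'=-\varepsilon u.
$$

On each other plane of $R$, let $F$ lower the value $\sigma$ to $(\sigma-\varepsilon)_+$. Then $\|F\|=\varepsilon$.

For $A_t=A+F$, the unique dominant plane of the residual is $\operatorname{span}(u,v)$. Its value exceeds $s-\varepsilon>\theta$, while all other values are at most $s-\varepsilon$. Rotating the bases $(e_1,f_1)$ and $(e_2,f_2)$ through a common angle leaves $F$ unchanged, so the new head may be taken to be $u$.

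Removing $u$ replaces the two values $s,y$ of $R$ by the single value $y'=\|Ru'\|$, where

$$
y'^2=y^2+(s^2-y^2)\sin^2\omega=\varepsilon^2+(y+\varepsilon\tan\omega)^2.
$$

Hence $y\le y'\le\min(s,y+2\varepsilon)$. Since $\sin\omega\ge\varepsilon/(s-y)$,

$$
\varepsilon^2\le\frac{s-y}{s+y}\,(y'^2-y^2).
$$

*Step 2 (Counting births).* The function $(s-t)/(s+t)$ is $2/s$-Lipschitz on $[0,s]$. Therefore

$$
\varepsilon^2\le\int_y^{y'}2t\Bigl(\frac{s-t}{s+t}+\frac{4\varepsilon}s\Bigr)dt\le G(y,s)-G(y',s)+8\varepsilon(y'-y).
$$

Started at $x$, the recursion $y\mapsto y'$ thus reaches $[s-2\varepsilon,s]$ after $m$ steps, where $m\varepsilon^2\le G(x,s)+8\varepsilon(s-x)$.

*Step 3 (Conclusion).* Treat $p$ planes of value $x$ in turn. This consumes $pm\le k$ planes of value $s$. The residual then has exactly $k-pm+p$ values above $\theta$. Set $A_t=A$ from now on. By Lemma 1 the total number of heads is $k+p$. ∎

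**Corollary 1 (Critical drift).** *Fix $0\le x<\theta$. Consider all runs, in any dimension, whose limit has $n_\theta(A)=k$ and $\sigma_{k+1}(A)=x$.*

1. *Let $\varepsilon_k$ be the supremum of the drift bounds that guarantee $K=k$. Then*
$$
\lim_{k\to\infty}k\varepsilon_k^2=G(x,\theta).
$$
2. *The constant $\kappa$ in Theorem 1(a) cannot be lowered.*
3. *If $\varepsilon\le(\theta-x)/10$, the largest possible surplus satisfies*
$$
\Bigl\lfloor\frac{k\varepsilon^2}{2(\theta-x)^2}\Bigr\rfloor\le\max(K-k)\le\frac{18k\varepsilon^2}{(\theta-x)^2}.
$$

*Proof.* Put $\varepsilon=c/\sqrt k$. For large $k$, condition (5) holds if $c^2<G(x,\theta)$, and Theorem 2 has $p\ge1$ if $c^2>G(x,\theta)$. This proves the first claim.

For $x=0$ and any $c>\theta/\kappa$, the latter run has $\lambda^{(k+1)}-\sigma_{k+1}>\theta=(\theta/c)\varepsilon\sqrt k$. This proves the second.

For the third, (3) gives $G(x,s)+8\varepsilon(s-x)\le2(\theta-x)^2$, which yields the lower bound. The upper bound is (6) with $\tau=x$. ∎

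# Part II: Exact Pruning

## 6. The Exchange Property

### 6.1 Why deletion is not enough

**Proposition 1.**

1. *For each $d\ge3$, some eventually constant signal makes growth produce $d-2$ heads, although one suffices in the limit. At no time can a head be deleted with sufficiency preserved.*
2. *For each $k\geq1$, some $A$ with $n_\theta(A)=k$ has a sufficient subspace of dimension $2k$ with no sufficient proper subspace.*

*Proof.* (1) Write $y\wedge z=yz^\top-zy^\top$. Fix $c>\theta$ and an orthonormal basis $f,w_0,e_1,\dots,e_{d-2}$. For $1\le t\le d-2$ put

$$
A_t=c\,f\wedge(u_1+\dots+u_{t-1})+c\,w_{t-1}\wedge e_t.
$$

The residual is the second term, so $u_t$ is born in its plane. Let $w_t$ be a unit vector of that plane orthogonal to $u_t$. Afterwards put $A_t=c\,f\wedge\sum_ju_j$, which has rank two. Deleting an earlier head $u_j$ exposes the entry $f^\top A_tu_j=c$. Deleting a newborn head exposes its plane.

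(2) Let $J$ be orthogonal and antisymmetric of order $2k$. Put $c=4\theta/5$ and

$$
A=c\begin{pmatrix}J&J\\J&J\end{pmatrix},\qquad V=\mathbb R^{2k}\oplus0.
$$

The nonzero values of $A$ are $k$ copies of $2c$, and $\|R_V(A)\|=c$. Suppose that a unit vector $(y,0)\in V$ is released. Since $A(0,J^{-1}y)=c(y,y)$, the residual norm becomes at least $\sqrt2c>\theta$. ∎

### 6.2 Main theorem

Write $V\ominus U=V\cap U^\perp$.

**Theorem 3 (Exchange).** *Let $A$ be antisymmetric and let $V$ be any subspace of dimension $k\ge1$. There is a line or plane $U\subset V$ with the following property. Let $V'=V\ominus U$ if $U$ is a line. If $U$ is a plane, let $V'$ be $V\ominus U$ enlarged by any dominant direction of its residual. Then $\dim V'=k-1$ and*

$$
\sigma_j(R_{V'}(A))\le\max\{\sigma_j(R_V(A)),\ \sigma_k(A)\}\qquad\text{for all }j.\tag{8}
$$

The term $\sigma_k(A)$ is unavoidable: by (1), every subspace of dimension $k-1$ has residual norm at least $\sigma_k(A)$.

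*Proof.* Let $H=iA$, and let $W$ be the complexification of $V^\perp$. Write $H_S$ for the compression of $H$ to a subspace $S$.

*Step 1 (A redundant complex direction).* Take $\tau>\sigma_k(A)$ that is not an eigenvalue of $H_W$. Split $W=W_+\oplus W_-$ according to the eigenvalues of $H_W$ above and below $\tau$, and let $m=\dim W_+$. Define

$$
Z=\{z\in V_{\mathbb C}:Hz\perp W_+\},\qquad\hat z=z-(H_W-\tau)^{-1}P_WHz.
$$

Then $\dim Z\ge k-m$. For $z\in Z$ one has $\hat z-z\in W_-$. Moreover $\hat z$ is orthogonal to $W$ for the Hermitian form $q(y)=y^*(H-\tau)y$.

Suppose that $q(\hat z)>0$ for all nonzero $z\in Z$. Then $q$ is positive definite on $W_+\oplus\{\hat z:z\in Z\}$, which has dimension at least $k$. This contradicts $\tau>\sigma_k(A)$. So some unit $z\in Z$ has $q(\hat z)\le0$.

The compression of $H$ to $W\oplus\mathbb Cz$ is block diagonal, with blocks on $W_+$ and $W_-\oplus\mathbb Cz$. The second space equals $W_-+\mathbb C\hat z$, on which $q\le0$. Hence, for all $j\le\dim W+1$,

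$$
\lambda_j(H_{W\oplus\mathbb Cz})\le\max\{\sigma_j(R_V(A)),\tau\}.\tag{9}
$$

Let $\tau\downarrow\sigma_k(A)$ and pass to a convergent subsequence of the vectors $z$. By continuity, (9) holds with $\tau=\sigma_k(A)$ for some unit $z\in V_{\mathbb C}$.

*Step 2 (Return to real directions).* Put $U=\operatorname{span}_{\mathbb R}(\operatorname{Re}z,\operatorname{Im}z)$. If $U$ is a line, then $U_{\mathbb C}=\mathbb Cz$ and (9) gives (8).

If $U$ is a plane, $W\oplus\mathbb Cz$ has codimension one in $W\oplus U_{\mathbb C}$. Interlacing gives

$$
\sigma_{j+1}(R_{V\ominus U}(A))\le\max\{\sigma_j(R_V(A)),\sigma_k(A)\}.
$$

By Lemma 1, the left side equals $\sigma_j(R_{V'}(A))$. ∎

**Remark 2 (Surviving prototype banks).** A product $O$ of at most two reflections of $V$ sends the last $\dim U$ heads to a basis of $U$. It sends the others to a basis of $V\ominus U$. Since $\operatorname{rank}(O-I)\le2$, one has $\sum_h\|Ou_h-u_h\|^2\le8$, whatever the number of heads. Moving the surviving banks by $O$ preserves all distances between their prototypes.

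## 7. Minimality along Arbitrary Trajectories

Fix a pruning threshold $0\le\varphi\le\theta$.

> **Exchange loop.** Start with $V=0$. At each step $t$, after the weights have been updated:
>
> 1. While $\|R_V(A_t)\|>\theta$, perform a growth step.
> 2. While $\dim V>n_\varphi(A_t)$, replace $V$ by the subspace $V'$ of Theorem 3 for $A_t$.

Let $V(t)$ be the subspace at the end of step $t$. Let $N_t$ count the growth steps made in line 1 up to that time. Each exchange lowers the dimension by one, so there are at most $N_t$ exchanges.

**Theorem 4 (Minimality at every step).**

**(a) Size.** *For every signal and every $t$, the subspace $V(t)$ is sufficient for $A_t$, and*

$$
n_\theta(A_t)\le\dim V(t)\le n_\varphi(A_t).
$$

*In particular, for $\varphi=\theta$ it has minimum dimension at every step.*

**(b) Events.** *If $\gamma=\theta-\varphi>0$, then*

$$
N_t\le n_\varphi(A_1)+\frac1\gamma\sum_{s=2}^t|A_s-A_{s-1}|_1.
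$$

**(c) Stochastic updates.** *Let $\gamma>0$, and let $(A_s,V(s))$ be adapted to a filtration $(\mathcal F_s)$. Suppose that $A_s-A_{s-1}=D_s+\xi_s$, with both terms antisymmetric and $\mathbb E[\xi_s\mid\mathcal F_{s-1}]=0$. Then*

$$
\mathbb EN_t\le\mathbb E\,n_\varphi(A_1)+\frac2\gamma\sum_{s=2}^t\mathbb E|D_s|_1+\frac2{\gamma^2}\sum_{s=2}^t\mathbb E\|\xi_s\|_F^2.
$$

**(d) Termination.** *Assume (S1), and either $\varphi<\theta$ or (S2). Then only finitely many events occur, and the final subspace is sufficient for $A$. If $\varphi=\theta$, its dimension is $n_\theta(A)$.*

*Proof.* **(a)** Line 1 ends with a sufficient subspace. In line 2, $k=\dim V>n_\varphi(A_t)$ implies $\sigma_k(A_t)\le\varphi$. So (8) preserves sufficiency. The lower bound is Lemma 1.

**(b)** Let $\psi$ be non-decreasing, zero up to $\varphi$, and equal to one from $\theta$ onward. Put

$$
\Psi(V,B)=\sum_j\psi\bigl(\sigma_j(R_V(B))\bigr)\ge0.
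$$

A growth step lowers $\Psi(V,A_s)$ by exactly one, by Lemma 1. An exchange does not raise it, by (8). Therefore

$$
N_t\le n_\varphi(A_1)+\sum_{s=2}^t\bigl[\Psi(V(s-1),A_s)-\Psi(V(s-1),A_{s-1})\bigr].\tag{10}
$$

Take $\psi$ linear on $[\varphi,\theta]$ and apply (2).

**(c)** Use the smooth ramp on $[\varphi,\theta]$ in (10). By Lemma 2, adding $\xi_s$ to $A_{s-1}$ raises $\Psi$ by at most $2\gamma^{-2}\|\xi_s\|_F^2$ plus a term linear in $\xi_s$. That term has bounded $\mathcal F_{s-1}$-measurable coefficients, so its mean is zero. By (2), then adding $D_s$ costs at most $2|D_s|_1/\gamma$.

**(d)** There is $\tau\in[0,\theta)$ such that every sufficiently late exchange has $\sigma_k(A_t)\le\tau$. If $\varphi<\theta$, take $\tau=\varphi$. Otherwise (S2) gives $n_\theta(A_t)=n_\theta(A)$ for large $t$, and any $\tau$ strictly between $\sigma_{n_\theta(A)+1}(A)$ and $\theta$ works.

Define $\Psi$ with the linear ramp on $[\tau,\theta]$. For large $t$, (2) gives $|\Psi(V,A_t)-\Psi(V,A)|\le1/8$ for all $V$. Each late growth step then lowers $\Psi(V,A)$ by at least $3/4$, and each late exchange raises it by at most $1/4$.

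Over any period, exchanges outnumber growth steps by at most $d$. Since $\Psi\ge0$, both are finite in number. The remaining claims follow from (a) as $t\to\infty$. ∎

**Remark 3 (Optimality).** Let the signal be one plane whose value alternates between $\varphi$ and $\theta+\eta$. Any rule satisfying (a) must grow once for every $2(\gamma+\eta)$ of path length. Letting $\eta\downarrow0$ shows that the coefficient $1/\gamma$ in (b) is optimal within a factor of two. Values converging to $\theta$ from alternate sides show that (S2) cannot be dropped when $\varphi=\theta$.

# Part III: The Converged Architecture

## 8. The Hierarchy without a Drift Condition

### 8.1 Main theorem

Exchange controls the number of heads but does not align them with the planes $E_h$. Alignment is obtained by lazy recomputation, a standard device (see [10]).

Fix a tolerance $\varepsilon>0$ and run the exchange loop with $\varphi=\theta$. Count step 1 as a reset. Reset $V$ to $0$ at the start of any step with $\|A_t-A_s\|>\varepsilon$, where $s$ is the time of the previous reset. The event bounds of Theorem 4(b) and (c) do not cover these resets.

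**Theorem 5 (Converged hierarchy).** *Assume (S1) and (S2), and let $2\varepsilon<\min_j|\sigma_j(A)-\theta|$. However far the signal travels:*

1. *the architecture is sufficient and of minimum dimension at the end of every step;*
2. *it changes only finitely often and ends with $n_\theta(A)$ heads;*
3. *its final heads satisfy parts (a), (b) and (d) of Theorem 1 with the chosen $\varepsilon$.*

*Proof.* The proof of Theorem 4(a) does not depend on the subspace with which a step begins. This gives the first claim.

Since $(A_t)$ is Cauchy, there is a last reset $s$. For $t\ge s$ one has $\|A_t-A_s\|\le\varepsilon$. Hence $\|A_s-A\|\le\varepsilon$ and $\|A_t-A\|\le2\varepsilon$, so $n_\theta(A_t)=k:=n_\theta(A)$.

The $k$ heads grown at time $s$ satisfy, by Lemma 1 and (2),

$$
\|R_V(A_t)\|\le\sigma_{k+1}(A_s)+\varepsilon\le\sigma_{k+1}(A)+2\varepsilon<\theta.
$$

No further event occurs. These heads form a run with drift at most $\varepsilon$, and Theorem 1 applies. ∎

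### 8.2 Separation forces need not follow the spectral order

Property (III) of [1] asserts that earlier heads have larger separation force. For tokens $x_n$, prototypes $p_j$ and temperature $T\in[T_{\min},T_{\rm init}]$, the assignments are $q_{nj}\propto\exp(-\|x_n-p_j\|^2/T)$. With $\mu_n=\sum_jq_{nj}p_j$, the loss and force are

$$
\mathcal L_q=\sum_{n,j}q_{nj}\|x_n-p_j\|^2,\qquad F_{\rm sep}=4\sum_j\Bigl\|\sum_nq_{nj}(p_j-\mu_n)\Bigr\|^2.
$$

**Proposition 2.** *There are a frozen encoder and a two-head run with $\lambda^{(1)}>\lambda^{(2)}$ such that $F^{(1)}_{\rm sep}<F^{(2)}_{\rm sep}$ for all stationary banks $\{\pm c_hu_h\}$ with $c_h>0$. Here each bank is confined to the line of its head. This holds with or without an inverse-square barrier.*

*Proof.* Let the four tokens be the rows of the invertible matrix $X$ with columns

$$
s_1(1,1,-1,-1),\quad(1,1,1,1),\quad s_2(1,-1,1,-1),\quad(1,-1,-1,1).
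$$

Let $A=3\theta\,e_1\wedge e_2+2\theta\,e_3\wedge e_4$ and $M_a=X^{-1}AX^{-\top}$. Growth may select $u_1=e_1$ and $u_2=e_3$. The tokens then project to $\pm s_h$ on head $h$.

Drop the index $h$ and put $y=2sc/T$. Up to a constant, the loss per token is $c^2-2sc\tanh y+\beta/c^2$, where $\beta\ge0$ weights the barrier. Also

$$
F_{\rm sep}=32c^2\operatorname{sech}^4y=8(T/s)^2(y\operatorname{sech}^2y)^2\le8T_{\rm init}^2/s^2.
$$

Stationarity reads

$$
c=s(\tanh y+y\operatorname{sech}^2y)+\beta/c^3.
$$

If $s^2\ge T_{\rm init}$, concavity and $\tanh1>1/2$ give $s\tanh y>c$ for $0<c\le s/2$. Solutions therefore exist, and all lie in $[s/2,\ 2s+8\beta/s^3]$.

Fix $s_2^2=T_{\rm init}$. By compactness, $F_{\rm sep}^{(2)}$ has a positive lower bound independent of $s_1$. On the other hand, $F^{(1)}_{\rm sep}\to0$ uniformly as $s_1\to\infty$. ∎

Experiment 5 of [1] reports a violation of (III) and attributes it to co-adaptation. Proposition 2 shows that a violation can occur without co-adaptation. The example has not been checked against the gate conditions (H2)–(H5), which [1] does not state in full.

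## 9. Discussion

### 9.1 What this paper establishes

The head count of DDCL-INCRT depends on the training history as well as on the final signal. Even when the limit has rank exactly $2k$ and all its nonzero values exceed $\theta$, the drift that can be tolerated is asymptotically only $0.477\,\theta/\sqrt k$. Larger architectures therefore need a more settled signal before growth begins. Exchange removes this dependence on history. It requires spectral computations, so it economises on structural changes rather than on arithmetic.

### 9.2 Open directions

The factor $h$ in Theorem 1(d) is not shown to be optimal, and $\sqrt h$ is a natural candidate. The surplus in Corollary 1(3) is determined only up to constants. Convergence of the signal is assumed in the statements about limits, and proving it for a given training objective is a separate problem.

## 10. Conclusions

Under the original growth rule, the minimal hierarchy survives drift up to an explicit and asymptotically exact threshold. Beyond that threshold, surplus heads can appear, and deleting heads does not in general restore minimality. Releasing at most two directions and regrowing at most one always removes a surplus head, which gives a minimum-size architecture along every training trajectory.
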